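\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\newtheorem{alg}[thm]{Algorithm}

\begin{document}
\title{A complexity dichotomy for network construction with pairwise connection times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. The edges of a network are built one at a time, and the weighted sum of the times when given pairs of vertices become connected is to be minimized. We determine the complexity of this problem for every class of networks closed under contraction and subdivision of edges, combined with every class of demand graphs closed under deletion of edges. The problem is polynomial if the number of pairs is bounded, or if the number of independent cycles is bounded together with either the number of leaves or the number of pairs that avoid a single vertex. For all other such classes it is strongly NP-hard. On trees, it is strongly NP-hard even when all vertex pairs have weight 1. For networks of fixed treewidth, we give a polynomial-time approximation scheme that covers unit weights, product weights, and the case where a fixed number of vertices meet all pairs.

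\section{Introduction}\label{intro}

When a transportation network is built, or repaired after a disaster, with limited resources, the order of the work determines how long different users wait for their connections. Scheduling models for this situation were proposed by Averbakh and Pereira \cite{AP12,AP18}. Averbakh \cite{Av} introduced the model considered here, called Problem A. Edges are constructed one after another, anywhere in the network, and the objective is the total weighted connection time of given vertex pairs. If all pairs share one vertex (the depot), this is the Flowtime Network Construction Problem (FNCP) of \cite{AP12}, also known as the expanding search problem \cite{AL,HLM,GHKS}.

The known complexity results concern separate special cases. The FNCP is polynomial on trees and strongly NP-hard on general networks \cite{AP12}, and Wang and Averbakh \cite{WA} showed that it is NP-hard on cactuses. Problem A is strongly NP-hard on stars, but it is polynomial on trees with a fixed number of leaves and on general networks with a fixed number of pairs \cite{Av}. The hardness proof for stars needs an arbitrary pattern of pairs and specially chosen weights. It does not cover, for example, a tree with two depots, or a tree where all connections are equally important.

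In this paper, we locate the boundary between the easy and the hard cases. Our main result (Theorem \ref{main}) applies to any class of networks closed under contraction and subdivision of edges, and to any class of patterns of pairs closed under removal of pairs. Problem A is polynomial in the following three cases, and strongly NP-hard in all others:
\begin{itemize}
\item[a)] the number of pairs is bounded;
\item[b)] the number of independent cycles and the number of leaves are bounded;
\item[c)] the number of independent cycles is bounded, and all but a bounded number of pairs share a vertex.
\end{itemize}
Cases a) and b) follow from \cite{Av}. The new ingredients are an algorithm for case c) and two strong NP-hardness results: for two depots on a subdivided star, and for one depot on a family of cycles with a common vertex. Classifications by the pattern of pairs are known for other network design problems \cite{FM,BDZ}.

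We also obtain three complementary results. First, Problem A is strongly NP-hard on trees when every pair of vertices has weight 1. Second, under the Exponential Time Hypothesis, the exponent in the $O(n^{l+2})$ bound of \cite{Av} for trees with $l$ leaves is optimal up to a constant factor. Third, on networks of fixed treewidth there is a polynomial-time approximation scheme for unit weights, for product weights, and for any fixed number of depots. As a by-product, single-machine scheduling with the total weighted completion time objective is strongly NP-hard for the convex bipartite precedence constraints studied in \cite{Woe,AMMS}.

\section{The problem}\label{problem}

Let $G=(V,E)$ be a connected simple graph with $n$ vertices, $m$ edges, and edge lengths $c_e>0$. We are given a set $\cal R$ of \emph{relevant pairs} (\emph{r-pairs}) of vertices with weights $w_{\{u,v\}}>0$. A solution is an order of the edges. They are constructed in this order from time 0, and edge $e$ takes $c_e$ units of time. The \emph{connection time} $t_{\{u,v\}}$ is the first instant when the constructed edges contain a path between $u$ and $v$. \textbf{Problem A} is to minimize $\sum_{\{u,v\}\in{\cal R}}w_{\{u,v\}}t_{\{u,v\}}$. An edge that closes a cycle can be postponed to the end, so the optimal value for $G$ is the smallest of the optimal values for its spanning trees.

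The \emph{demand graph} $H$ has the r-pairs as its edges and has no isolated vertices. An instance \emph{has $k$ depots} if some $k$ vertices meet all r-pairs. A \emph{leaf} is a vertex of degree 1. A \emph{spider} consists of paths (\emph{legs}) that share one endpoint (the \emph{center}) and are otherwise disjoint. A \emph{flower} consists of cycles (\emph{petals}) that share one vertex and are otherwise disjoint. We write $[k:l]=\{k,\dots,l\}$ and $c(F)=\sum_{e\in F}c_e$.

On a tree, Problem A is a special case of the following \emph{ordering problem}. We are given a set of edges with lengths and a list of weighted nonempty subsets, called \emph{demands}. A demand is completed when its last edge is constructed, and the total weighted completion time of the demands is minimized. For Problem A on a tree, the demands are the edge sets of the paths between the r-pairs.

\begin{obs}\label{sort}
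Consider an ordering problem on some of the edges of a rooted tree. It has an optimal order in which $e$ precedes $f$ whenever $e$ lies on the path from $f$ to the root and every demand containing $f$ contains $e$.
\end{obs}
\textbf{Proof}. In an optimal order, let $\tau(e)$ be the smallest completion time of a demand containing $e$, or $\infty$ if there is none. Sort the edges by $\tau$, breaking ties in favor of smaller depth. All edges with $\tau(e)\le t$ were constructed by time $t$ in the old order, so no demand is delayed. If every demand containing $f$ contains $e$, then $\tau(e)\le\tau(f)$. $\Box$

We use several classical facts on minimizing $\sum w_jC_j$ on one machine. For independent jobs, it is optimal to process them in nondecreasing order of the ratio of processing time to weight, and preemption does not help \cite{Smith}. The \emph{density} of a set of jobs is its total weight divided by its total processing time. For precedence constraints forming parallel chains, it is optimal to process repeatedly an initial block of a remaining chain that has the largest density among all such blocks \cite{Horn,Sidney}. We call this the \emph{chain rule}. The FNCP on a tree is polynomially solvable \cite{Horn,AP12}. The next lemma is Sidney's theorem on parallel composition \cite[Theorem 21]{Sidney}, applied as in the Appendix of \cite{Av}, with a job for each edge and a zero-length successor job for each demand.

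\begin{lem}[\cite{Sidney}]\label{merge}
Suppose that the edges of an ordering problem are split into parts so that each demand lies within one part. Given an optimal order for each part, an optimal order for the whole problem is obtained in polynomial time by merging these orders with the chain rule.
\end{lem}

Our reductions rest on the fact that the cost of such a merge is a sum of squares.

\begin{obs}\label{squares}
Suppose that independent jobs $j$ have weights $\omega_j>0$ and processing times $k_j\omega_j$, where the $k_j$ are nonnegative integers. Let $Y_k=\sum_{j:\,k_j\ge k}\omega_j$. Every order with nondecreasing $k_j$ is optimal and has the value
\[
\frac12\sum_{k\ge1}Y_k^2+\frac12\sum_jk_j\omega_j^2 .
\]
\end{obs}
\textbf{Proof}. The value of such an order is $\sum_jk_j\omega_j^2+\sum_{i<j}\omega_i\omega_j\min\{k_i,k_j\}$, and $\sum_{k\ge1}Y_k^2=\sum_{i,j}\omega_i\omega_j\min\{k_i,k_j\}$. $\Box$

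In the next observation, an r-pair may be listed several times, and its endpoints may coincide (then its connection time is 0).

\begin{obs}\label{move}
Subdivide some edges of $G$, preserving their total lengths, and let $Z$ be a set of edges of the resulting network. Replace each endpoint of each r-pair with a vertex joined to it by a (possibly empty) path in $Z$. The optimal value changes by at most $c(Z)$ times the total weight.
\end{obs}
\textbf{Proof}. Subdivision alone does not change the optimal value. Indeed, a path between original vertices uses all or none of the pieces of an edge, and the original edges can be constructed in the order of completion of their last pieces. Now take an order for either list of pairs and move $Z$ to the beginning. Every connection is delayed by at most $c(Z)$, and once $Z$ is constructed, an old pair is connected if and only if the corresponding new pair is. $\Box$

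In our strong NP-hardness proofs, all data are polynomially bounded rational numbers with a polynomially bounded common denominator, so they can be scaled to polynomially bounded integers. The optimal values of ``yes''- and ``no''-instances are separated by a gap of at least $1/4$. Hence the proofs remain valid after applying Observation \ref{move} with a sufficiently small inverse-polynomial $c(Z)$.

\section{Problem A on trees}

\subsection{NP-hardness with two depots}

We use the following strongly NP-complete problem \cite{GJ}.

\emph{3-PARTITION}. Given integers $q\ge2$, $B$, and $s_1,\dots,s_{3q}$ with $B/4<s_i<B/2$ and total sum $\sigma=qB$, can the numbers $s_i$ be split into $q$ groups with sum $B$ each?

A split is encoded by a vector $\kappa=(k_1,\dots,k_{3q})$ with $k_i\in[0:q-1]$. Let $Y_k=\sum_{i:\,k_i\ge k}s_i$. All groups have sum $B$ if and only if $Y_k=\sigma-kB$ for all $k\in[1:q-1]$. Item $i$ will become a job with weight $s_i$ and processing time $k_is_i$. Chen et al.\ \cite{CGZ} use a similar encoding for jobs with explicitly selectable modes; here the choice of $k_i$ has to arise from the order of construction.

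For $k\in[1:q-1]$, let $\mu_{ik}=2kB+2-s_i$. These integers are positive and increase with $k$. Define
\[
b(\kappa)=\sum_i(q-1-k_i)s_i,\qquad
S(\kappa)=\frac12\sum_{k=1}^{q-1}Y_k^2+\frac12\sum_ik_is_i^2,
\]
\[
\Pi(\kappa)=\frac12\sum_i\sum_{k=1}^{k_i}s_i\mu_{ik},\qquad
\Phi(\kappa)=(\sigma+1)b(\kappa)+S(\kappa)+\Pi(\kappa),
\]
and let $\Phi_0=(q-1)\sigma(\sigma+1)-\frac12\sum_{k=1}^{q-1}(\sigma-kB)^2\ge0$.

\begin{lem}\label{phi}
For a ``yes''-instance of 3-PARTITION, $\min_\kappa\Phi(\kappa)=\Phi_0$. For a ``no''-instance, $\min_\kappa\Phi(\kappa)\ge\Phi_0+1/2$.
\end{lem}
\textbf{Proof}. We have $b(\kappa)=(q-1)\sigma-\sum_kY_k$ and $\Pi(\kappa)=\sum_k(kB+1)Y_k-\frac12\sum_ik_is_i^2$. Therefore,
\[
\Phi(\kappa)=\Phi_0+\frac12\sum_{k=1}^{q-1}\bigl(Y_k-(\sigma-kB)\bigr)^2,
\]
and the numbers being squared are integers. $\Box$

\begin{thm}\label{two}
Problem A is strongly NP-hard on spiders with two depots.
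\end{thm}
\textbf{Proof}. The spider has center $o$. One leg is a single edge $e_0=(o,x)$ of length $L$. For each item $i$, there is a leg whose edges, from the center outward, are $e_{i,q-1},\dots,e_{i1}$, each of length $s_i$. Let $u_{ik}$ be the outer endpoint of $e_{ik}$. The r-pairs and their weights are
\[
w_{\{x,o\}}=1,\qquad w_{\{x,u_{i1}\}}=s_i,\qquad w_{\{o,u_{ik}\}}=\frac{s_i\mu_{ik}}{2L}.
\]
The depots are $o$ and $x$. Call the pairs of the third kind \emph{light}, and set $L=2q\sigma\sum_{i,k}s_i\mu_{ik}$, so that their total weight is $1/(4q\sigma)$.

Consider any order, and let $k_i$ be the number of edges of leg $i$ constructed after $e_0$. Edge $e_0$ is completed at time $L+b(\kappa)$. After this, the pair $\{x,u_{i1}\}$ still needs $k_is_i$ units of work on its own leg. By Observation \ref{squares}, the pairs containing $x$ contribute at least
\begin{equation}\label{xpairs}
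(\sigma+1)(L+b(\kappa))+S(\kappa).
\end{equation}
If $e_{ik}$ follows $e_0$, then $t_{\{o,u_{ik}\}}\ge L$. Since $\mu_{ik}$ increases with $k$, the light pairs contribute at least $\Pi(\kappa)$. Thus the objective value is at least $(\sigma+1)L+\Phi(\kappa)$.

Conversely, given $\kappa$, construct first all $e_{ik}$ with $k>k_i$, then $e_0$, and then finish the legs one by one in nondecreasing order of $k_i$. The pairs containing $x$ contribute exactly (\ref{xpairs}). The light pair $\{o,u_{ik}\}$ is connected by time $q\sigma$ if $k>k_i$, and by time $L+q\sigma$ otherwise. So the objective value is at most $(\sigma+1)L+\Phi(\kappa)+1/4$. Lemma \ref{phi} completes the proof. $\Box$

Precedence constraints are \emph{convex bipartite} if the jobs form two layers, the first layer has no predecessors, and it can be numbered so that the predecessors of each job of the second layer form an interval in the first layer. Problem A on a path is the case where the jobs of the second layer take no time, and it is polynomial \cite{Av}. Approximation algorithms for arbitrary processing times were given in \cite{Woe,AMMS}.

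\begin{cor}\label{convex}
Problem $1|\mbox{prec}|\sum w_jC_j$ is strongly NP-hard for convex bipartite precedence constraints.
\end{cor}
\textbf{Proof}. Take jobs $e_0$, $e_{ik}$, $z_i$ with processing times $L$, $s_i$, $0$ and weights $1$, $s_i\mu_{ik}/(2L)$, $s_i$, respectively. The predecessors of $z_i$ are $e_0$ and $e_{i1},\dots,e_{i,q-1}$. Both bounds in the proof of Theorem \ref{two} hold for this instance by the same arguments. The objective equals the sum of $p_jw_{j'}$ over all $j,j'$ such that $j$ is processed no later than $j'$. Hence, as is well known, reversing all precedence constraints and exchanging processing times with weights preserves the optimal value. After this transformation, the jobs $z_i$ form the first layer, and every other job is preceded either by all of them or by exactly one. $\Box$

\subsection{NP-hardness with unit weights}

If all vertex pairs have weight 1, Problem A on a star is solved by sorting the edges by length. On a spider the situation is different.

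\begin{thm}\label{unit}
Problem A is strongly NP-hard on spiders where every pair of distinct vertices has weight 1.
\end{thm}
\textbf{Proof}. We first construct an instance where each vertex $v$ has a positive integer \emph{mass} $a_v$ and $w_{\{u,v\}}=a_ua_v$. Keep the notation of Lemma \ref{phi}, let $\mu_i=\sum_k\mu_{ik}$, and set
\[
N=8\sum_i\mu_i(\mu_i+qs_i),\qquad U=\frac N2\Bigl(\sigma+\sum_{i<j}s_is_j\Bigr),
\]
\[
\Lambda=\lceil U+\Phi_0\rceil+q,\qquad L=4N(\sigma+1)^2(\Lambda+q)\sigma .
\]
The center $o$ has mass $N$. An edge $e_0$ of length $L$ joins it to a vertex $x$ of mass $2L$. Leg $i$ starts at $o$ with an edge $f_i$ of length $\Lambda s_i$, continues with edges $e_{i1},\dots,e_{i,q-1}$ of length $s_i$ each, and ends at a leaf $z_i$. The inner endpoint $v_{ik}$ of $e_{ik}$ has mass $\mu_{ik}$, and $z_i$ has mass $Ns_i-\mu_i$. We do not count $o$ as a vertex of a leg, so leg $i$ has total mass $Ns_i$.

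Divide the objective by $2LN$ and write it as $F_x+F'$, where $F_x$ is the contribution of the pairs containing $x$. Then $F_x=\sum_{v\ne x}(a_v/N)t_{\{x,v\}}$. The pairs that avoid $x$ and do not lie within one leg have total scaled weight $U/L$. Put
\[
C=(\sigma+1)L+\frac\Lambda2\Bigl(\sigma^2+\sum_is_i^2\Bigr).
\]

\emph{Upper bound.} Given $\kappa$, construct all $e_{ik}$ with $k>k_i$, then $e_0$, and then finish the legs one by one in nondecreasing order of $k_i$. Observation \ref{squares}, for weights $s_i$ and processing times $(\Lambda+k_i)s_i$, gives $F_x\le C+(\sigma+1)b(\kappa)+S(\kappa)$. A pair within leg $i$ that is not connected before $e_0$ contains some $v_{ik}$ with $k\le k_i$. Hence all such pairs together have scaled weight at most $\Pi(\kappa)/L$, and the time spent on $e_0$ contributes at most $U+\Pi(\kappa)$ to $F'$. The other edges have total length at most $(\Lambda+q)\sigma$, and the pairs avoiding $x$ have scaled weight at most $N(\sigma+1)^2/(2L)$. So these edges contribute at most $1/8$ to $F'$. Thus,
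\[
F_x+F'\le C+U+\Phi(\kappa)+1/8 .
\]

\emph{Lower bound.} Consider any order. A vertex of leg $j$ is connected to $x$ only after $e_0$, $f_j$, and all edges $f_i$ preceding $f_j$ are constructed. Hence the vertices of the legs contribute at least $C-L$ to $F_x$. If some $f_i$ precedes $e_0$, then $t_{\{x,o\}}\ge L+\Lambda$, and $F_x\ge C+\Lambda\ge C+U+\Phi_0+1$.

Suppose now that all $f_i$ follow $e_0$, and let $k_i$ be the number of edges $e_{ik}$ of leg $i$ that follow $e_0$. For each such edge, $t_{\{v_{ik},z_i\}}\ge L$. Therefore,
\[
F'\ge U+\sum_i\frac{Ns_i-\mu_i}{2N}\sum_{k=1}^{k_i}\mu_{ik}\ge U+\Pi(\kappa)-\sum_i\frac{\mu_i^2}{2N}.
\]
Regard the work on leg $i$ after $e_0$ as a chain of two jobs. The first has processing time $\Lambda s_i$ and weight $\mu_i/N$, and is completed with $f_i$. The second has processing time $k_is_i$ and weight $s_i-\mu_i/N$, and is considered completed when $z_i$ is connected to $x$. Processing the jobs without preemption in the order of these completion times respects the chains and delays no job. So $F_x-(\sigma+1)(L+b(\kappa))$ is at least the optimal value for these chains.

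Since $\mu_i/N\le1/2$ and $k_i<\Lambda$, the second job of each chain is denser than the first, and the chain rule keeps them together. The optimal value for the chains thus equals that for independent jobs with weights $s_i$ and processing times $(\Lambda+k_i)s_i$, minus $\sum_i\mu_ik_is_i/N$. By Observation \ref{squares} and the choice of $N$,
\[
F_x+F'\ge C+U+\Phi(\kappa)-1/8 .
\]

By Lemma \ref{phi}, the scaled optimal value is at most $C+U+\Phi_0+1/8$ for a ``yes''-instance and at least $C+U+\Phi_0+3/8$ for a ``no''-instance.

Finally, all masses are polynomially bounded. Regard $\{u,v\}$ as $a_ua_v$ pairs of weight 1, and add $\binom{a_v}{2}$ pairs of weight 1 with both endpoints at $v$. Insert $a_v-1$ new vertices very close to $v$ on an edge incident to $v$, and distribute the endpoints so that each pair of distinct vertices occurs once. The network is still a spider, and Observation \ref{move} completes the proof. $\Box$

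\subsection{Dependence on the number of leaves}

The Exponential Time Hypothesis (ETH) implies that for some $\beta>0$, SUBSET SUM with $N$ numbers cannot be solved in time $2^{\beta N}$ times a polynomial in the input size. This follows from the sparsification lemma \cite{IPZ} and the standard reduction from 3-SAT, which uses two numbers per variable and per clause.

\begin{thm}\label{eth}
Assuming ETH, there is $\alpha>0$ such that for no fixed $l\ge2$ can Problem A on trees with $l$ leaves be solved in $O(|I|^{\alpha l})$ time, where $|I|$ is the binary input size. This holds even for spiders with two depots.
\end{thm}
\textbf{Proof}. Consider an instance of SUBSET SUM with target $B$ and $N\ge l$ positive integers not exceeding $B$. Split the numbers into $l-1$ nonempty groups of size at most $\lceil N/(l-1)\rceil$. For each group, take a leg with a vertex at every distance from the center $o$ that lies in $[1:B]$ and is a subset sum of the group. For such a vertex $v$, let $c_v$ be the length of the edge from $v$ toward $o$, and let $\sigma=\sum_vc_v$. Add an edge $e_0=(o,x)$ of length $L=4\sigma^2B$, and set
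\[
w_{\{x,v\}}=c_v,\qquad w_{\{o,v\}}=c_v(B-c_v/2)/L .
\]

By Observation \ref{sort}, it suffices to consider orders that construct each leg outward. Let $t$ be the length constructed before $e_0$, and let $A$ be the set of vertices $v$ whose edges follow $e_0$. By Observation \ref{squares}, the pairs containing $x$ contribute $\sigma(L+t)+\frac12(\sigma-t)^2+\frac12\sum_{v\in A}c_v^2$. The pairs containing $o$ contribute $B(\sigma-t)-\frac12\sum_{v\in A}c_v^2+\eta$, where $0\le\eta\le\sigma^2B/L=1/4$. The total is a constant plus $\frac12(t-B)^2+\eta$. The value $t=B$ is attainable exactly for ``yes''-instances.

The constructed instance has size $2^{N/(l-1)}$ times a polynomial. Since $l/(l-1)\le2$, we can take $\alpha=\beta/2$ whenever $l-1\ge1/\beta$, which also covers the time needed for the construction. Decreasing $\alpha$ so that $\alpha l<1$ for the remaining values of $l$ makes the statement trivial for them. $\Box$

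\subsection{A dynamic programming algorithm}

We now show that a fixed number of pairs avoiding the depot can be handled on any tree. The algorithm of \cite{Av} chooses the last edge and merges the solutions for the two resulting subtrees. We use the same merging step, but choose the first edge instead.

\begin{thm}\label{dp}
Suppose that $G$ is a tree and all but $d$ of the r-pairs contain a vertex $o$. Then Problem A can be solved in $n^{4d+O(1)}$ time.
\end{thm}

Root the tree at $o$, and call the $d$ pairs that avoid $o$ \emph{extra}. Let $K$ be the smallest subtree containing $o$ and the endpoints of the extra pairs. Cut $K$ into paths, called \emph{segments}, at $o$, at these endpoints, and at the vertices of degree at least 3 in $K$. There are at most $4d$ segments, and the path of each extra pair is a union of segments. For a vertex $v$ of $K$, let $T_v$ be the subtree formed by the edges outside $K$ whose path to $o$ first meets $K$ at $v$. Let Problem B($v$) be the FNCP on $T_v$ with depot $v$, in which each vertex $u\ne v$ has weight $w_{\{o,u\}}$ (zero if $\{o,u\}\notin\cal R$).

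A \emph{state} is a set $X\subseteq E(K)$ that contains an initial part, possibly empty, of each segment, starting from the end closer to $o$. There are at most $n^{4d}$ states. An edge $e\notin X$ is \emph{available} if $X\cup\{e\}$ is a state. Let $V(X)$ be the set of vertices connected to $o$ by $X$, and let
\[
E_X=(E(K)\setminus X)\cup\bigcup_{v\in V(K)\setminus V(X)}E(T_v).
\]
Let Problem A$_X$ be the ordering problem on $E_X$ defined as follows. For each r-pair with path $P$, the set $P\setminus X$ is a demand with the weight of this pair, provided that it is nonempty and contained in $E_X$.

\begin{lem}\label{first}
If $X\ne E(K)$, some optimal order for Problem A$_X$ starts with an available edge. If an available edge $e$ is constructed first, the remaining problem splits, in the sense of Lemma \ref{merge}, into Problem A$_{X\cup\{e\}}$ and Problems B($v$), $v\in V(X\cup\{e\})\setminus V(X)$.
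\end{lem}
\textbf{Proof}. Let $f\in E_X$ be unavailable. If $f$ is in $K$, its segment has an edge $e\notin X$ above $f$. If $f$ is in $T_v$, then $v\notin V(X)$, so the path from $v$ to $o$ has an edge $e\notin X$. In both cases every demand containing $f$ contains $e$, because the path of an r-pair either ends at $o$ or is a union of segments. Thus $f$ is not first in the order given by Observation \ref{sort}.

Now construct an available edge $e$ first. This contributes $c_e$ times the total weight of the demands, and deletes $e$ from each demand. Let $v\in V(X\cup\{e\})\setminus V(X)$, and let $u\ne v$ be a vertex of $T_v$. The demand of $\{o,u\}$ becomes the path from $v$ to $u$, which is a demand of Problem B($v$). The other demands that remain nonempty are exactly those of Problem A$_{X\cup\{e\}}$. $\Box$

\begin{alg}\label{algo}~\\
Solve Problem B($v$) for every vertex $v$ of $K$;\\
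Assign the empty order to the state $E(K)$;\\
For all other states $X$, in nonincreasing order of $|X|$\\
\hspace*{1cm}For all available edges $e$\\
\hspace*{2cm}Merge the optimal orders for the problems listed in Lemma \ref{first},\\
\hspace*{2cm}and put $e$ in front;\\
\hspace*{1cm}End For;\\
\hspace*{1cm}Keep the best of these orders for Problem A$_X$;\\
End For;\\
Merge the orders for Problems A$_\emptyset$ and B($o$), and output the result.
\end{alg}

\textbf{Proof of Theorem \ref{dp}}. By Lemmas \ref{merge} and \ref{first} and induction, Algorithm \ref{algo} finds an optimal order for every Problem A$_X$. Problem A splits into Problems A$_\emptyset$ and B($o$), so the output is optimal. The work per state is bounded by a polynomial in $n$ that does not depend on $d$. $\Box$

\section{The case of a general network}

\subsection{NP-hardness on a flower}

Flowers are cactuses, on which the FNCP is NP-hard \cite{WA}. For the classification, we need strong NP-hardness on flowers themselves. We use the following NP-complete problem \cite{GJ}.

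\emph{EXACT COVER BY 3-SETS}. Given three-element subsets $A_1,\dots,A_p$ of $[1:3q]$, do some $q$ of them form a partition of $[1:3q]$?

\begin{thm}\label{flower}
Problem A is strongly NP-hard on flowers, even if all r-pairs contain the common vertex of the petals.
\end{thm}
\textbf{Proof}. Let $h=3q+1$. For $k\in[1:h]$, let $\chi_{ik}=1$ if $k\in A_i\cup\{h\}$, and $\chi_{ik}=0$ otherwise. Set
\[
y_{ik}=2(h-k)+\chi_{ik},\qquad y_{i,h+1}=0,\qquad \omega_{ik}=y_{ik}-y_{i,k+1}\in\{1,2,3\}.
\]
Let $Y^*_k=2q(h-k)+1$ for $k<h$, and $Y^*_h=q$. For $J\subseteq[1:p]$, let $Y_k(J)=\sum_{i\in J}y_{ik}$. Since $Y_h(J)=|J|$, the set $J$ defines an exact cover if and only if $Y_k(J)=Y^*_k$ for all $k\in[1:h]$.

Petal $i$ is the cycle $o,v_{i0},v_{i1},\dots,v_{ih},o$. Its \emph{inner} edge $(v_{i,k-1},v_{ik})$ has length $k\omega_{ik}$. Let $\ell_{ik}=\sum_{j=1}^kj\omega_{ij}$ and $a=2\max_i\ell_{ih}$. Edge $(o,v_{i0})$ has length $a$, and edge $(o,v_{ih})$ has length $a-\ell_{ih}+\Delta_i$, where $\Delta_i>0$ is defined below. For $k\ge1$, the pair $\{o,v_{ik}\}$ is \emph{light} and has weight $\omega_{ik}$. The pair $\{o,v_{i0}\}$ is \emph{heavy} and has weight $M_i=(p+1-i)M$, where $M$ is a large integer. Define
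\[
\pi_i=pa\,y_{i1}+\sum_{k=1}^hY^*_ky_{ik}+\frac12\sum_{k=1}^hk\omega_{ik}^2,\qquad
\pi'_i=\sum_{k=1}^h\omega_{ik}(ia-\ell_{ik}).
\]
As $\sum_k\omega_{ik}=y_{i1}$, we have $0\le\pi'_i<\pi_i$. Let $\Delta_i$ be $(\pi_i-\pi'_i)/\sum_{j\ge i}M_j$, rounded up to a multiple of $M^{-2}$. The numbers $a$, $y_{ik}$, $\pi_i$, $\pi'_i$ are polynomially bounded and do not depend on $M$.

First, some optimal spanning tree omits an edge at $o$ in every petal. Suppose that both such edges of petal $i$ are used, and let $f$ be the later one. In place of $f$, construct all inner edges of the petal that are not yet constructed. Their total length is at most $\ell_{ih}\le c_f$, and afterwards the whole petal is connected to $o$. No connection time increases.

Consider such a spanning tree, and let $J$ be the set of petals where $(o,v_{i0})$ is kept. The tree is a spider, so by Observation \ref{sort} an optimal order for it is given by the chain rule. For $i\in J$, the densest initial block of leg $i$ is its first edge, and the following edges have densities $1,1/2,\dots,1/h$. For $i\notin J$, leg $i$ has length $a+\Delta_i$ and ends at $v_{i0}$. Its proper initial blocks have density at most $y_{i1}/(a-\ell_{ih})\le1$, so the densest initial block is the whole leg. In both cases, the density of this block differs from $M_i/a$ by at most $y_{i1}+M_i\Delta_i$, which is bounded by a polynomial independent of $M$. Hence, for a sufficiently large polynomial $M$, the chain rule first processes these blocks in the order $i=1,\dots,p$. It then processes the inner edges of the petals $i\in J$ in nondecreasing order of $k$.

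In this order, $v_{i0}$ is connected at time $ia+\sum_{j\le i,\,j\notin J}\Delta_j$. So the heavy pairs contribute
\[
a\sum_iiM_i+\sum_{i\notin J}(\pi_i-\pi'_i),
\]
plus a rounding error between 0 and $p^3/M$. For the light pairs, ignoring the terms $\Delta_j$ underestimates the contribution by at most $(\sum_j\Delta_j)(\sum_iy_{i1})$. With these terms ignored, petal $i\notin J$ contributes $\pi'_i$. By Observation \ref{squares}, the petals $i\in J$ together contribute
\begin{multline*}
pa\sum_{i\in J}y_{i1}+\frac12\sum_kY_k(J)^2+\frac12\sum_{i\in J}\sum_kk\omega_{ik}^2\\
=\sum_{i\in J}\pi_i+\frac12\sum_k\bigl(Y_k(J)-Y^*_k\bigr)^2-\frac12\sum_k(Y^*_k)^2 .
\end{multline*}
Thus the optimal value for this spanning tree is
\[
F_0+\frac12\sum_{k=1}^h\bigl(Y_k(J)-Y^*_k\bigr)^2+\eta,
\]
where $F_0=a\sum_iiM_i+\sum_i\pi_i-\frac12\sum_k(Y^*_k)^2$ does not depend on $J$. The error $\eta$ is nonnegative and at most a polynomial divided by $M$, so we can ensure $\eta\le1/4$. The optimal value for the flower is then at most $F_0+1/4$ if an exact cover exists, and at least $F_0+1/2$ otherwise. $\Box$

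\subsection{The classification}

Let $\cal G$ be a class of connected simple graphs closed under subdividing an edge and contracting an edge (parallel edges are then replaced with one). Examples are trees with at most $l$ leaves, all trees, cactuses, graphs of treewidth at most $k$, and planar graphs. Let $\cal H$ be a class of graphs without isolated vertices, closed under deleting an edge (isolated vertices are then discarded). Both classes are understood up to isomorphism. Let \textbf{Problem A($\cal G,H$)} be Problem A restricted to instances with $G\in\cal G$ and $H\in\cal H$.

For a network $G$, let $l(G)$ be its number of leaves and $\gamma(G)=m-n+1$ its number of independent cycles. For a demand graph $H$, let $r(H)$ be its number of edges, and let $d(H)$ be $r(H)$ minus the maximum degree of $H$.

\begin{thm}\label{main}
Let $\cal G$ and $\cal H$ be closed as above. Problem A($\cal G,H$) is polynomially solvable if at least one of the following conditions holds:\\
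a) $r$ is bounded on $\cal H$;\\
b) $\gamma$ and $l$ are bounded on $\cal G$;\\
c) $\gamma$ is bounded on $\cal G$, and $d$ is bounded on $\cal H$.\\
Otherwise, Problem A($\cal G,H$) is strongly NP-hard.
\end{thm}

We need two auxiliary statements.

\begin{lem}\label{networks}
If $l$ is unbounded on $\cal G$, then $\cal G$ contains all spiders. If $\gamma$ is unbounded on $\cal G$, then $\cal G$ contains all flowers.
\end{lem}
\textbf{Proof}. If $l(G)\ge3$, contracting the subgraph induced by the non-leaves gives a star with $l(G)$ edges. For the second statement, fix a spanning tree of $G$, subdivide every other edge twice, and contract the tree. This gives a flower with $\gamma(G)$ triangular petals. Superfluous legs or petals can be contracted, and the remaining ones can be subdivided. $\Box$

\begin{lem}\label{demands}
Suppose that $\cal H$ does not contain all matchings. If $r$ is unbounded on $\cal H$, then $\cal H$ contains all stars. If $d$ is unbounded on $\cal H$, then $\cal H$ contains all unions of two vertex-disjoint stars.
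\end{lem}
\textbf{Proof}. The matchings in the graphs of $\cal H$ have at most $\nu$ edges, for some constant $\nu$. So each $H\in\cal H$ has at most $2\nu$ vertices that meet all its edges, and its maximum degree is at least $r(H)/(2\nu)$. This gives the first statement. Exactly $d(H)$ edges avoid a vertex $o$ of maximum degree, so another vertex $o'$ has degree at least $d(H)/(2\nu)$. If this number is at least $2t+1$, then $o$ and $o'$ are the centers of vertex-disjoint stars with $t$ edges each. $\Box$

\textbf{Proof of Theorem \ref{main}}. Problem A is polynomial for any fixed number of r-pairs \cite[Theorem 4.6]{Av}, which gives case a). In cases b) and c), enumerate the at most $m^{\gamma(G)}$ spanning trees. Each has at most $l(G)+2\gamma(G)$ leaves. In case b), apply to each of them the $O(n^{l+2})$ algorithm for trees with $l$ leaves \cite[Theorem 3.5]{Av}. In case c), apply Theorem \ref{dp}.

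Suppose that none of the conditions holds, so $r$ is unbounded on $\cal H$. By Observation \ref{move}, in our hardness proofs any endpoint of any r-pair can be moved to its own new vertex that subdivides an incident edge. Spiders remain spiders, and flowers remain flowers.

Let $\gamma$ be unbounded. Then $\cal G$ contains all flowers, and $\cal H$ contains all stars or all matchings. In the first case, Theorem \ref{flower} applies directly. In the second, it applies after moving both endpoints of each r-pair.

Let $\gamma$ be bounded. Then $l$ and $d$ are both unbounded. So $\cal G$ contains all spiders, and $\cal H$ contains all unions of two disjoint stars or all matchings. Take the instances of Theorem \ref{two}. In the first case, assign each r-pair to a depot that it contains, and move its other endpoint. In the second, move both endpoints of each r-pair. $\Box$

\section{The case of a network with fixed treewidth}

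We say that the weights are given in \emph{$k$-factor form} if we are given nonnegative integer vectors $a_v$ of dimension $k$, $v\in V$, and a symmetric nonnegative integer matrix $Q$, such that $w_{\{u,v\}}=a_u^{\top}Qa_v$ for all $u\ne v$. Pairs of weight zero are not relevant. Unit weights and product weights have $k=1$. An instance with depots $o_1,\dots,o_h$ has a $2h$-factor form. To obtain it, assign each r-pair to one depot that it contains. Let coordinate $j$ of $a_v$ indicate whether $v=o_j$, and let coordinate $h+j$ be the weight of $\{o_j,v\}$ if this pair is assigned to $o_j$, and zero otherwise. The nonzero entries of $Q$ are $Q_{j,h+j}=Q_{h+j,j}=1$.

\begin{thm}\label{ptas}
For fixed treewidth and fixed $k$, Problem A with weights given in $k$-factor form has a polynomial-time approximation scheme.
\end{thm}

The instances of Theorems \ref{two}, \ref{unit} and \ref{flower} are of this kind, so for them there is no fully polynomial scheme unless P$=$NP. The proof uses Sitters' idea \cite{Sit} of reducing a latency problem to subproblems with a constant number of stages, which was adapted to expanding search in \cite{GHKS}.

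Fix $\varepsilon>0$ such that $1/\varepsilon$ is an integer. For $F\subseteq E$, let $D(F)$ be the total weight of the pairs not connected by $F$. The objective value of an order is the sum over all edges $e$ of $c_eD(F)$, where $F$ is the set of edges preceding $e$. Let $\theta_j=D(\emptyset)(1+\varepsilon)^{-j}$, and let $J$ be the least positive integer with $(1+\varepsilon)\theta_J<1$. A \emph{window} is an interval $[p:p']\subseteq[1:J]$ with at most $\varepsilon^{-2}$ elements. Its \emph{window problem} is to choose edge sets $F_p\subseteq\dots\subseteq F_{p'}$ with $D(F_j)\le\theta_j$ so as to minimize the cost
\[
\theta_pc(F_p)+\sum_{j=p+1}^{p'}\theta_j\,c(F_j\setminus F_{j-1}).
\]

\begin{lem}\label{window}
Under the assumptions of Theorem \ref{ptas}, one can find in polynomial time nested sets $F_p,\dots,F_{p'}$ with $D(F_j)\le(1+\varepsilon)\theta_j$ whose cost is at most the optimal value of the window problem.
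\end{lem}
\textbf{Proof}. See Appendix. $\Box$

\textbf{Proof of Theorem \ref{ptas}}. Let $Z^*$ be the optimal value, and let $F^*_j$ be the shortest initial part of an optimal order with $D(F^*_j)\le\theta_j$, so $F^*_0=\emptyset$. While $F^*_j$ is being constructed, the unconnected weight exceeds $\theta_j$. Together with $\sum_{p>j}\theta_p\le\theta_j/\varepsilon$, this gives
\[
\sum_{j=1}^J\theta_j\,c(F^*_j\setminus F^*_{j-1})\le Z^*,\qquad
\sum_{p=1}^J\theta_p\,c(F^*_{p-1})\le Z^*/\varepsilon .
\]
For each residue modulo $\varepsilon^{-2}$, partition $[1:J]$ into windows that start at 1 and at the indices with this residue. The sets $F^*_j$ are feasible for all window problems. Their total cost is at most $Z^*$ plus the sum of $\theta_pc(F^*_{p-1})$ over the first indices $p$ of the windows. By averaging, for some residue this is at most $(1+\varepsilon)Z^*$.

For each residue, apply Lemma \ref{window} to all windows and construct $F_1,\dots,F_J$ in turn, skipping edges already constructed. Since $D(F_J)<1$, all r-pairs become connected. During stage $j$, the unconnected weight is at most $(1+\varepsilon)\theta_{j-1}=(1+\varepsilon)^2\theta_j$. So the objective value is at most $(1+\varepsilon)^2$ times the total cost of the windows, and the best order obtained has value at most $(1+\varepsilon)^3Z^*$. As $J$ is polynomial in the input size, so is the running time. $\Box$

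\section{Conclusions}

For classes of networks closed under contraction and subdivision, and classes of demand graphs closed under edge deletion, Problem A has exactly three polynomial cases unless P$=$NP. Every other case contains, up to a small displacement of the endpoints of the pairs, one of two obstructions: a spider with two depots or a flower with one depot. These two problems, as well as the unit-weight problem on trees, are strongly NP-hard but have polynomial-time approximation schemes.

The classification does not cover classes that are not closed under subdivision, such as outerplanar networks. Extending it to all minor-closed classes is a natural next step. It would also be interesting to know whether the dependence on $d$ in Theorem \ref{dp} can be removed from the exponent of $n$.

\vspace{0.4in}

\textbf{APPENDIX}

\textbf{Proof of Lemma \ref{window}.} We use dynamic programming with the standard trimming of the state space \cite{IK}. Take a nice tree decomposition of fixed width and polynomial size, with empty root and leaf bags \cite[Chapter 7]{Cyg}. Each non-leaf node introduces a vertex, introduces an edge, forgets a vertex, or joins two children with the same bag. Each edge is introduced once. Write $\langle x,y\rangle=x^{\top}Qy$.

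A \emph{partial solution} at a node specifies, for each edge introduced in its subtree, the first index $j$ of the window with $e\in F_j$, at cost $\theta_jc_e$, or leaves the edge unused. Fix $j$, and consider the components formed by the chosen edges of $F_j$ on the vertices introduced in the subtree. Call a component \emph{closed} if it avoids the bag. For every $j$ in the window, we record:
\begin{itemize}
\item the partition of the bag induced by the components;
\item for each class $C$, the sum $A_C$ of $a_v$ over the forgotten vertices of its component;
\item the sum $A_0$ of $a_v$ over the vertices of closed components;
\item the total weight $D$ of the pairs of forgotten vertices that lie in different components, at least one of which is closed.
\end{itemize}
At the root, $D=D(F_j)$.

The records are updated as follows. A new vertex forms a class with the zero vector. A new edge that belongs to $F_j$ and joins two different classes merges them, and their vectors are added. When a vertex $v$ of class $C$ is forgotten, we add $\langle a_v,A_0\rangle$ to $D$ and $a_v$ to $A_C$. If $C=\{v\}$, its component becomes closed, and we then add $\langle A_C,\sum_{C'\ne C}A_{C'}\rangle$ to $D$ and $A_C$ to $A_0$. At a join node, denote the records of the children by one and two primes. Overlapping classes are merged and their vectors are added, $A_0=A'_0+A''_0$, and
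\[
D=D'+D''+\langle A'_0,A''_0\rangle+\Bigl\langle A'_0,\sum_CA''_C\Bigr\rangle+\Bigl\langle\sum_CA'_C,A''_0\Bigr\rangle .
\]
All coefficients in these formulas are nonnegative. The new vectors are affine in the old vectors, and the new $D$ is the sum of the old values of $D$ and a polynomial of degree at most 2 in the old vectors.

Let $g$ be the height of the decomposition and $\delta=\varepsilon/(4g)$. Two partial solutions at a node are \emph{similar} if they have the same partitions and each recorded number is either zero in both, or lies in the same interval $[(1+\delta)^i,(1+\delta)^{i+1})$ in both. Going from the leaves to the root, form all extensions and combinations of the solutions kept at the children, and keep a cheapest one in each similarity class. A record contains a constant number of nonnegative integers, each with polynomially many bits. So the number of classes is polynomial.

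We claim that for any partial solution at a node of height $t$, some kept solution has the same partitions, no greater cost, vectors at most $(1+\delta)^t$ times as large, and values $D$ at most $(1+\delta)^{2t}$ times as large. This is clear at the leaves. At another node, replace the parts of the solution at the children with kept solutions given by induction. The update formulas give the factors $(1+\delta)^{t-1}$ and $(1+\delta)^{2t-2}$, and passing to the kept similar solution multiplies each factor by at most $1+\delta$. This proves the claim.

Apply the claim at the root to an optimal solution of the window problem. Since $(1+\delta)^{2g}\le e^{\varepsilon/2}\le1+\varepsilon$, a cheapest kept solution that satisfies $D(F_j)\le(1+\varepsilon)\theta_j$ for all $j$ has the required properties. $\Box$

\end{document}
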